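\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Sb}{\mathbf{S}}

\title{Why is a matrix regularizer a function of $W^\top W$?\\ A proof by reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the regularizers of a $d\times n$ matrix $W$ which admit a representer theorem. Argyriou, Micchelli and Pontil proved that, when $d\ge 2n$, the differentiable ones are the matrix nondecreasing functions of $W^\top W$. We give a short, self-contained proof. It rests on one observation: if some direction is orthogonal to all columns of $W$, then any reflection acts on $W$ by moving a single vector in a plane. The proof needs no derivatives, singular vectors or matrix exponentials. It works for every $d>n$, which is the exact range of validity, and it contains the theorem for vectors in a Hilbert space as the case $n=1$.
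\end{abstract}

\section{Introduction}

Many learning methods select, among the vectors which fit the data, one that minimizes a {\em regularizer} $\Omega$. A {\em representer theorem} says that a minimizer can be found in the span of the inputs, so that the number of unknowns is bounded by the sample size. This holds for the squared norm of a Hilbert space \citep{KW} and for every nondecreasing function of the norm \citep{SHS}. In multi-task learning the unknown is a $d\times n$ matrix $W$ with one column per task, and each column is sought in the span of the inputs of all tasks. The trace norm is a well-known regularizer for which this is possible \citep{AEP}.

\citet{AMP} determined which differentiable regularizers behave in this way. They first observed that the representer theorem is equivalent to the property
\begin{equation}
\Omega(W+P)\ge\Omega(W)\qquad\text{whenever } W^\top P=0.
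\label{eq:om}
\end{equation}
Their main result (Theorem 4.2 in the arXiv version) states that, for $d\ge2n$, a differentiable $\Omega$ satisfies \eqref{eq:om} if and only if $\Omega(W)=h(W^\top W)$ with $h$ matrix nondecreasing. The proof converts \eqref{eq:om} into an identity for the gradient and integrates it along a path, built from the exponential of a skew-symmetric matrix, which moves one left singular vector of $W$. The singular vectors are then exchanged one at a time, in two rounds, through an auxiliary orthonormal system. The vector case (their Theorem 3.1) has its own proof, with different paths in finite and infinite dimension.

Later work relaxed the differentiability assumption. For vectors, \citet{DS} showed that lower semicontinuity is enough, by following a polygon instead of a smooth path. \citet{Yu} removed the regularity assumption in the vector case and also addressed matrices.\footnote{We did not have access to the details of their matrix argument. Our step-by-step comparison is therefore with \citet{AMP} and \citet{DS}, and we claim no priority for the weaker hypotheses used below.} \citet{Sch} treated Banach spaces, and \citet{AD} placed conditions such as \eqref{eq:om} in a general framework. We also note that \eqref{eq:om} says that orthogonal projections never increase $\Omega$. This links the problem to the description of products of projections by \citet{KuoWu}, which we shall not need.

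\bigskip

Our aim is a proof in which {\em the matrix theorem costs only a few lines more than the vector theorem in the plane}. Section \ref{sec:int} recalls why \eqref{eq:om} is the relevant property. Section \ref{sec:plane} treats the plane, using the polygon of Dinuzzo and Sch\"olkopf. In Section \ref{sec:matrix} we keep the idea of \citet{AMP} of moving one rank-one summand of $W$ while the rest stays fixed. Our contribution is the choice of this summand. We take it from a given {\em reflection} rather than from the singular value decomposition, and one application of the planar case shows that the reflection preserves $\Omega$. Since reflections connect any two matrices with the same Gram matrix, the exchange argument is no longer needed.

\subsection{Notation}

Throughout, $\calH$ is a real Hilbert space of dimension $d$, finite or infinite, and $n\ge1$ is an integer. An element $W=(w_1,\dots,w_n)$ of $\calH^n$ is called a matrix with columns $w_t$. For $\calH=\R^d$ it is an ordinary $d\times n$ matrix, and we use matrix notation in general. Thus, for $x\in\calH$ and $v\in\R^n$,
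\[
W^\top Z=(\langle w_s,z_t\rangle)_{s,t=1}^n,\qquad
W^\top x=(\langle w_t,x\rangle)_{t=1}^n,\qquad
xv^\top=(v_1x,\dots,v_nx).
\]
Linear maps of $\calH$ act on matrices column by column. The {\em reflection} along a nonzero $u\in\calH$ is the linear isometry
\[
R_u x=x-\frac{2\langle x,u\rangle}{\|u\|^2}\,u .
\]

We write $\Sb^n_+$ for the symmetric positive semidefinite $n\times n$ matrices. A function $h:\Sb^n_+\to\R$ is {\em matrix nondecreasing} if $h(A)\le h(B)$ whenever $A$ and $B-A$ belong to $\Sb^n_+$.

A function $\Omega$ is {\em lower semicontinuous along lines} if $\lambda\mapsto\Omega(W+\lambda P)$ is lower semicontinuous on $\R$ for all $W,P$. Every differentiable function has this property, also when differentiability is meant in the directional sense of \citet{AMP}, because its restrictions to lines are differentiable and hence continuous.

\section{Interpolation and Orthomonotonicity}
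\label{sec:int}

This section relates property \eqref{eq:om} to learning problems. It is used only in Corollary \ref{cor:rep}. Given inputs $x_{ti}\in\calH$ and outputs $y_{ti}\in\R$, consider the interpolation problem
\begin{equation}
\min\{\Omega(W): W\in\calH^n,\ \langle w_t,x_{ti}\rangle=y_{ti},\ 1\le i\le m_t,\ 1\le t\le n\}.
\label{eq:int}
\end{equation}

\begin{definition}
A function $\Omega:\calH^n\to\R$ is {\em admissible} if every feasible problem \eqref{eq:int} has a solution whose columns lie in the span of all the inputs. It is {\em orthomonotone} if it satisfies \eqref{eq:om}.
\end{definition}

The second term is taken from \citet{AD}. The first term, and the next lemma with its proof, are due to \citet{AMP}.

\begin{lemma}
\label{lem:adm}
Suppose that every feasible problem \eqref{eq:int} attains its minimum. Then $\Omega$ is admissible if and only if it is orthomonotone.
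\end{lemma}

\begin{proof}
Let $\Omega$ be orthomonotone. Write a solution as $W+P$, where the columns of $W$ lie in the span of the inputs and those of $P$ are orthogonal to it. Then $W$ is feasible and $\Omega(W)\le\Omega(W+P)$, so $W$ is a solution too.

Now let $\Omega$ be admissible and fix $W$. Give task $t$ the inputs $w_i$ and the outputs $\langle w_t,w_i\rangle$, $1\le i\le n$. The feasible matrices are the $W+P$ with $W^\top P=0$. Only $W$ itself has its columns in the span of the inputs, so $W$ is a minimizer, which is \eqref{eq:om}.
\end{proof}

\section{Regularizers on the Plane}
\label{sec:plane}

The only analysis we need takes place in two dimensions. By many short tangential steps one can turn through any angle while hardly moving away from the origin. This is the argument of \citet[Theorem 1]{DS}, which we write with complex numbers.

\begin{lemma}
\label{lem:plane}
Let $E$ be a Euclidean plane and let $f:E\to\R$ be lower semicontinuous along lines. If $f(x+p)\ge f(x)$ for all orthogonal $x,p\in E$, then $f(x)=f(y)$ whenever $\|x\|=\|y\|$.
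\end{lemma}

\begin{proof}
Identify $E$ with $\mathbb{C}$ and write $y=e^{i\theta}x$ with $|\theta|\le\pi$. For real $\tau$, the vector $i\tau z$ is orthogonal to $z$, so $f(z)\le f((1+i\tau)z)$. Let $N\ge3$ and $c_N=\cos^N(\theta/N)$. Applying this inequality $N$ times with $\tau=\tan(\theta/N)$ gives
\[
f(c_Nx)\le f\bigl((1+i\tan(\theta/N))^N c_N x\bigr)=f(e^{i\theta}x)=f(y).
\]
Since $1-\theta^2/(2N)\le c_N\le1$, we have $c_N\to1$, and semicontinuity yields $f(x)\le f(y)$. The reverse inequality follows by symmetry.
\end{proof}

\section{Matrix Regularizers}
\label{sec:matrix}

We now reduce the general problem to the planar one.

\subsection{Exploiting a Spare Direction}

When $d>n$, some direction is orthogonal to every column of $W$. The projection of $W$ onto a plane containing this direction has rank at most one, so it behaves like a single vector. We may still choose the plane to contain any other direction we like, and we choose that of a given reflection.

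\begin{lemma}
\label{lem:refl}
Let $d>n$ and let $\Omega:\calH^n\to\R$ be orthomonotone and lower semicontinuous along lines. Then $\Omega(R_uW)=\Omega(W)$ for every $W\in\calH^n$ and every nonzero $u\in\calH$.
\end{lemma}

\begin{proof}
Choose a unit vector $b$ with $W^\top b=0$ and a two-dimensional subspace $E$ containing $b$ and $u$. Complete $b$ to an orthonormal basis $a,b$ of $E$, put $v=W^\top a$ and write
\[
W=C+av^\top .
\]
Then $C^\top a=C^\top b=0$, that is, the columns of $C$ are orthogonal to $E$. For orthogonal $x,p\in E$ it follows that
\[
(C+xv^\top)^\top(pv^\top)=\langle x,p\rangle\,vv^\top=0 .
\]
Hence, by \eqref{eq:om}, Lemma \ref{lem:plane} applies to the function $f(x)=\Omega(C+xv^\top)$ on $E$. Since $u\in E$, the reflection $R_u$ fixes the columns of $C$ and maps $a$ to a unit vector of $E$. Therefore
\[
\Omega(R_uW)=f(R_ua)=f(a)=\Omega(W).\qedhere
\]
\end{proof}

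\subsection{The Characterization}

The following theorem contains the main result of \citet{AMP}, which is the case where $\calH=\R^d$, $d\ge2n$ and $\Omega$ is differentiable. What remains of the proof is linear algebra, chiefly the column-by-column reduction of \citet{Hou}.

\begin{theorem}
\label{thm:main}
Let $d>n$ and let $\Omega:\calH^n\to\R$ be lower semicontinuous along lines. Then $\Omega$ is orthomonotone if and only if there is a matrix nondecreasing function $h:\Sb^n_+\to\R$ such that
\begin{equation}
\Omega(W)=h(W^\top W)\qquad\text{for all } W\in\calH^n .
\label{eq:form}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega$ be orthomonotone. We first show that $W^\top W=Z^\top Z$ implies $\Omega(W)=\Omega(Z)$. If $W\ne Z$, let $t$ be the first index with $w_t\ne z_t$ and put $u=w_t-z_t$. From $\|w_t\|=\|z_t\|$ we get $2\langle w_t,u\rangle=\|u\|^2$, so $R_uw_t=z_t$. For $s<t$ we have $\langle w_s,u\rangle=\langle w_s,w_t\rangle-\langle z_s,z_t\rangle=0$, so $R_uw_s=w_s=z_s$. Thus $R_uW$ agrees with $Z$ in its first $t$ columns. It has the same Gram matrix as $W$ and, by Lemma \ref{lem:refl}, the same value of $\Omega$. After at most $n$ such steps we reach $Z$.

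Every $A\in\Sb^n_+$ equals $W^\top W$ for some $W$: place the columns of $A^{1/2}$ in an $n$-dimensional subspace of $\calH$. Hence \eqref{eq:form} defines a function $h$ on $\Sb^n_+$.

To see that $h$ is matrix nondecreasing, let $A=W^\top W$ and take a unit vector $b$ with $W^\top b=0$. For every $v\in\R^n$, property \eqref{eq:om} gives
\[
h(A+vv^\top)=\Omega(W+bv^\top)\ge\Omega(W)=h(A).
\]
This suffices, since every element of $\Sb^n_+$ is a finite sum of matrices $vv^\top$.

Conversely, $W^\top P=0$ implies $(W+P)^\top(W+P)=W^\top W+P^\top P$. So \eqref{eq:form} with $h$ matrix nondecreasing implies \eqref{eq:om}.
\end{proof}

Together with Lemma \ref{lem:adm}, this gives the statement about representer theorems. Its case $n=1$ includes the vector theorem of \citet{AMP}, in finite and infinite dimension alike.

\begin{corollary}
\label{cor:rep}
Let $d>n$, let $\Omega:\calH^n\to\R$ be lower semicontinuous along lines, and suppose that every feasible problem \eqref{eq:int} attains its minimum. Then $\Omega$ is admissible if and only if it has the form \eqref{eq:form} with $h$ matrix nondecreasing. For $n=1$ this means that $\Omega(w)=h(\langle w,w\rangle)$ with $h:[0,\infty)\to\R$ nondecreasing.
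\end{corollary}

\subsection{Examples}

Two examples show that neither hypothesis of Theorem \ref{thm:main} can be dropped.

First, the theorem fails whenever $1\le d\le n$, even for smooth regularizers. On $d\times n$ matrices, let
\[
\Omega(W)=e^{W_{11}}\det(WW^\top)\ge0 ,
\]
where $W_{11}$ is the top left entry. If $W$ has rank $d$, then $W^\top P=0$ forces $P=0$. If its rank is smaller, then $\Omega(W)=0$. In both cases \eqref{eq:om} holds. However, the matrices $W=(I_d,0)$ and $-W$ have the same Gram matrix, while $\Omega(W)=e$ and $\Omega(-W)=1/e$.

Second, some regularity is needed, as is known in the vector case \citep{Yu,Sch}. Let $\Omega$ equal $0$ inside the unit sphere of the Frobenius norm and $1$ outside, and give it arbitrary values in $[0,1]$ on the sphere. Adding a nonzero $P$ with $W^\top P=0$ strictly increases the norm, so \eqref{eq:om} holds. On the sphere, we are free to make $\Omega(W)\ne\Omega(-W)$.

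\section{Conclusion}

We have derived the characterization of vector and matrix regularizers from its two-dimensional case. One direction orthogonal to the columns does all the additional work: it turns a reflection of the matrix into a motion of one vector in a plane, and it allows a rank-one term to be added to the Gram matrix. This is why the theorem holds exactly when $d>n$. For $d\le n$ the orthomonotone functions form a strictly larger class, and we leave their description open.

\end{document}
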